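# Size-Change Termination of Processes over Finitely Many Channels: An Exact Reduction to Sequential Programs and Tower-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that size-change termination is decidable for message-passing processes with unboundedly many threads. The processes send tuples of natural numbers over finitely many fixed channels, and a new number is constrained only to be at most, or less than, some older ones. Synchronization and the consumption of messages are treated exactly. We translate such a process to a sequential size-change program that terminates if and only if the process does. The translation is non-elementary, and this is unavoidable: the problem is Tower-complete. For termination from all initial configurations, we show that a proof always splits into data-free counting arguments and the termination of a sequential program of exponential size.

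## 1 Introduction

We give an exact reduction from termination of concurrent processes to termination of sequential programs, under the size-change abstraction of data. Shoshi, Ishikawa, Kobayashi, Sakayori, Sato and Tsukada [24] introduced a sound reduction for the π-calculus, in which replicated inputs become functions and parallel composition becomes choice. Their reduction forgets that an ordinary input consumes a message. This accounts for all five failures of their refined method on their twenty benchmarks, and they leave synchronization over several channels as an open direction.

With unrestricted arithmetic, an exact reduction is trivial, since a sequential program can interpret the process. The real question is whether concurrency can be removed without leaving a class of programs whose termination is decidable. The standard such class is that of *size-change programs* [19], which record only facts of the form $y\le x$ and $y<x$ between a new value $y$ and an old value $x$.

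The following process shows the difficulty.

$$
\begin{aligned}
&*r?(x).\,f?().\,(\,r!(x)\mid t!(x)\,)\\
\mid\;&*r?(x).\,t?(y).\,\mathbf{let}\ z=\star\ \mathbf{with}\ z<y\ \mathbf{in}\ (\,r!(z)\mid f!()\mid f!()\,)\\
\mid\;&r!(m)\mid f!()
\end{aligned}
$$

The first server spends a message on $f$ to copy the register $r$ into a ticket $t$. The second spends a ticket, sets the register below the ticket's value, and produces two messages on $f$.

This process terminates for every $m\in\mathbb N$. Give $t!(v)$ weight $2v$ and $r!(v)$ weight $2v+1$. The multiset of weights decreases from one completed call of the second server to the next, and the first server cannot run forever alone. With a *second copy* of $r!(m)$, however, the process diverges for $m\ge1$: one register issues tickets and the other spends them. The reduction of [24] and the type systems of Deng and Sangiorgi [5] are insensitive to duplicating an initial message, so they cannot prove this process terminating. An exact method must count messages and compare their values together.

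The contributions are as follows. They concern processes over finitely many channels, with size-change constraints on natural numbers and without creation or passing of channels.

- We give an exact reduction to sequential size-change programs (Theorem 1). If a process diverges, it diverges with a computably bounded number of threads and messages.
- We give a complete way of separating counting from reasoning about data (Theorem 2). It generalizes the chains of calls used in [24], and it is the main step towards Theorem 1.
- We prove that termination is Tower-complete (Theorem 3).

Section 2 defines the languages. Sections 3 and 4 present the two transformations, and Section 5 determines the complexity. Section 6 discusses related work, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Source and Target Languages

We write $[n]=\{1,\dots,n\}$, $\exp_0(x)=x$, $\exp_{j+1}(x)=2^{\exp_j(x)}$ and $\mathrm{tow}(j)=\exp_j(1)$. The norm of a vector is its $\ell_1$-norm.

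### 2.1 Size-Change Processes

Let $a$ range over finitely many channels, each with an arity. Variables range over $\mathbb N$. *Size-change processes* are given by

$$
\begin{aligned}
P::={}&\mathbf 0\ \big|\ a!(\tilde x).P\ \big|\ a?(\tilde x).P\ \big|\ {*a?(\tilde x).P}\ \big|\ (P_1\mid P_2)\ \big|\ P_1\oplus P_2\\
&\big|\ \mathbf{let}\ y=\star\ \mathbf{with}\ \phi\ \mathbf{in}\ P .
\end{aligned}
$$

Here $\phi$ is a possibly empty conjunction of constraints $y\le x$ and $y<x$, with $x$ different from $y$. Communication and replicated input have their usual π-calculus semantics, and $\oplus$ is internal choice. A **let** picks any value satisfying $\phi$, and blocks if there is none. A process is *terminating* if it has no infinite reduction sequence for any values of its free variables.

A process of [24] can be abstracted soundly into this language. One replaces channels by their regions, integers by a size such as $\max(v,0)$, conditionals by choices, and expressions by any valid upper bounds. Our results show that nothing more need be lost after this abstraction.

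### 2.2 Size-Change Nets

A *size-change net* has finitely many *places*, each with an arity. A *token* is a term $p(\tilde v)$, where $p$ is a place and $\tilde v$ is a tuple of numbers. A *configuration* is a finite multiset of tokens, and its *shape* records the number of tokens on each place. The net has an initial shape $\sigma_0$ and finitely many *rules*

$$
p_1(\tilde x_1)+\dots+p_i(\tilde x_i)\ \to\ q_1(\tilde y_1)+\dots+q_j(\tilde y_j)\quad\mathbf{with}\ \phi\qquad(i\ge1,\ j\ge0).
$$

All the variables are distinct, and $\phi$ is a conjunction of constraints $y\le x$ and $y<x$, where $x$ occurs on the left and $y$ on the right. An *instance* of the rule gives the variables values satisfying $\phi$. Firing it replaces the tokens on the left by those on the right.

The net is *terminating* if no configuration of shape $\sigma_0$ has an infinite run. Erasing all numbers gives the *underlying Petri net*. The *size* $s$ of a net is the length of its description, with $\sigma_0$ and the arities in unary.

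Write $C\sqsubseteq C'$ if the tokens of $C$ can be mapped injectively to tokens of $C'$ on the same places with componentwise greater or equal values. Since all constraints are upper bounds, nets are *monotone*: if $C\sqsubseteq C'$ and $C\to C_1$, then $C'\to C_1'$ for some $C_1'\sqsupseteq C_1$.

**Proposition 1.** *Size-change processes and nets can be translated into each other in polynomial time, preserving termination and non-termination.*

*Proof.* Given a process, take a place for each occurrence of a subterm, with the variables in scope as arguments. Take a rule for each parallel composition, each branch of a choice, each **let**, and each matching pair of an output and an input. A replicated input is put back after use. Express the copying of $x$ to $y$ by $y\le x$. The net simulates the process. Conversely, the process simulates the net with greater or equal values, apart from the steps that split parallel compositions, and those cannot continue forever on their own.

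Given a net, translate each rule to

$$*p_1?(\tilde x_1).p_2?(\tilde x_2)\cdots p_i?(\tilde x_i).\,\mathbf{let}\cdots\mathbf{in}\ (q_1!(\tilde y_1)\mid\dots\mid q_j!(\tilde y_j)),$$

and add outputs of distinct free variables according to $\sigma_0$. The process simulates the net. An infinite reduction of the process completes infinitely many rule bodies, because otherwise only finitely many messages are sent. Listing these bodies in order of completion gives a run of the net. ∎

From now on we work with nets. We assume that every place has a *discard rule* $p(\tilde x)\to\emptyset$. This does not affect termination, since omitting the discards from an infinite run leaves an infinite run.

### 2.3 Sequential Language

A *sequential program* consists of tail calls $f(\tilde x)\to g(\tilde y)\ \mathbf{with}\ \phi$ over $\mathbb N$, where $\phi$ is a Boolean combination of comparisons between variables. It is terminating if no call of a start function has an infinite run. It is a *size-change program* if every $\phi$ has the form allowed in nets. Termination of size-change programs is PSPACE-complete [19], and it remains decidable with arbitrary comparisons [1].

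## 3 Basic Transformation

For a net $\mathcal N$ and a bound $b\ge s$, we define a size-change program $\mathrm{Seq}(\mathcal N,b)$. It has a function $f_\sigma$ for each shape $\sigma$ with at most $b$ tokens, whose parameters are the values in those tokens. It has a call $f_\sigma\to f_{\sigma'}$ for each way of applying a rule to tokens of $\sigma$ and obtaining $\sigma'$. The call carries the constraints of the rule, and passes the values of untouched tokens with constraints $y\le x$. The start function is $f_{\sigma_0}$.

By monotonicity, if $\mathcal N$ terminates then so does $\mathrm{Seq}(\mathcal N,b)$. Our main theorem gives a bound for which the converse holds.

**Theorem 1 (exactness).** *There is a polynomial $p$ such that a size-change net $\mathcal N$ of size $s$ is terminating if and only if $\mathrm{Seq}(\mathcal N,\mathrm{tow}(p(s)))$ is terminating.*

The first step is to replace infinite runs by cycles.

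**Lemma 1.** *A net is non-terminating if and only if it has a cycle $C\to^+C$ such that the shape of $C$ is reachable from $\sigma_0$ in the underlying Petri net.*

*Proof.* By the lemmas of Dickson and Higman, $\sqsubseteq$ is a well-quasi-order. An infinite run therefore contains $C_i\sqsubseteq C_j$ with $i<j$. Write $C_i=U+C$ and $C_j=U+C'$, where $U$ consists of the tokens untouched between the two. Then $C\sqsubseteq C'$: starting from a token of $C$, iterate the injection until it leaves $U$. The tokens of $C'$ were produced in this segment and not consumed, so we may produce them with smaller values and discard the surplus. This gives $C_i\to^+C_i$.

Conversely, take a path of length $l$ from $\sigma_0$ to the shape of $C$, and let $K$ exceed all values in $C$. Give the tokens that survive to the end the values they have in $C$. Give every other token created at step $t$ the value $K+l-t$ in all positions, with $t=0$ for initial tokens. Each step then produces only values smaller than those it consumes, so all constraints hold. Continue by repeating the cycle. ∎

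Lemma 1 gives no bound on the cycle, so it only makes non-termination semi-decidable. Appendix C obtains a bound by Rackoff's induction [22], which separates places with few tokens from places with many. The induction needs a bound on cycles when the first kind of place is tracked exactly and the second has an unlimited supply. Without data this is a finite linear program. With data there are infinitely many kinds of token, and each must be reproduced exactly. The next section solves this problem.

## 4 Separating Counting from Data

### 4.1 Control Graphs

A cycle is finite and only compares its numbers, so we may take those numbers from $\mathbb Q$. For finite $Q\subset\mathbb Q$, let $G_Q$ be the group of increasing bijections of $\mathbb Q$ that fix $Q$ pointwise.

A *control graph* $\mathcal G$ is a rooted directed graph whose nodes and edges are terms $f(\tilde q)$ with rational arguments. Each edge $e$ has a *cost* $c(e)$, a finitely supported integer vector indexed by tokens. Let $Q_0$ be the set of numbers in the root, and let $G=G_{Q_0}$. We require that:

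- the graph and its costs are invariant under $G$;
- every number in the source, target or cost of an edge occurs in that edge.

The graph has *width* $D\ge2$ if $D$ bounds the number of function symbols and places, their arities, and the norms of the costs. A *tour* is a nonempty walk from the root to the root. Its cost is the sum of the costs of its edges, and it is *balanced* if this sum is zero.

A net gives a control graph $\mathcal G(I,b,C_0)$ for each set $I$ of places, bound $b$, and root $C_0$.

- The nodes are the configurations on $I$ with fewer than $b$ tokens on each place. They are written as terms by listing the tokens lexicographically.
- An edge is a pair $(C,g)$, where $g$ is a rule instance that leads from $C$ to a node when tokens outside $I$ are ignored.
- Its cost is the multiset of tokens that $g$ consumes outside $I$, minus those that it produces outside $I$.

The width is $(b+s)^{O(s)}$. Balanced tours correspond to cycles of the net whose $I$-part starts at $C_0$ and stays below the bound: we may start with all the tokens outside $I$ that the tour consumes.

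### 4.2 Program Transformation

For an edge $e$, let $G_e$ be the subgroup of $G$ that fixes the numbers in $e$. The *quotient* $\mathcal G/e$ identifies nodes, edges and tokens that lie in the same $G_e$-orbit. Thus it remembers only how numbers compare with each other and with those of $e$ and the root. It is a finite graph with finite-dimensional costs, in which the root and $e$ are singleton orbits. Its balanced tours can be analyzed by ordinary linear programming [16].

**Definition 1.** A $G$-invariant relation $\leadsto$ on edges is *admissible* if, for every edge $e$, every balanced tour of $\mathcal G/e$ through $e$ contains the orbit of some edge $h$ with $h\leadsto e$.

Informally, counting shows that $e$ cannot be repeated without some $h\leadsto e$.

An invariant relation can be written with comparisons among the numbers of $h$, $e$ and the root. It therefore defines a sequential program $\mathrm{Prog}(\leadsto)$, with a start function for each edge symbol. The parameters are the numbers of an edge, the numbers of the root, and a bound $N$. The program passes from $h$ to $e$ when $h\leadsto e$ and all numbers are at most $N$, keeping the root and $N$ unchanged. It terminates exactly when $\leadsto$ has no cycle.

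*Example 1.* Let $I=\emptyset$, so that the edges are the rule instances. Put $h\leadsto e$ when $h$ produces the first token consumed by $e$. That token is a singleton $G_e$-orbit, so the relation is admissible. This is the chain of calls followed in [24].

*Example 2.* Consider, again with $I=\emptyset$, the rule

$$a(x)+a(y)\to a(y')+a(z)+a(z')\quad\mathbf{with}\ y'\le y,\ z<x,\ z'<x.$$

The relation of Example 1 has a cycle, through an instance with $x=y=y'$. Instead, let $x_e$ be the first value consumed by $e$, and put $h\leadsto e$ when $x_h>x_e$. The number of tokens with value at least $x_e$ is visible in $\mathcal G/e$. The edge $e$ decreases it, and no edge $h$ with $x_h\le x_e$ increases it. So $\leadsto$ is admissible. Its program decreases $x$ at every call, and hence terminates.

A suitable relation exists whenever there is no balanced tour.

**Theorem 2 (separation).** *There is a polynomial $p_0$ with the following property. For a control graph of width $D$ whose tokens have arity at most $d$, where $1\le d\le D$, the following are equivalent.*

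1. *There is no balanced tour.*
2. *There is no balanced tour of length at most $\exp_{p_0(d)}(D)$.*
3. *There is an admissible relation $\leadsto$ such that $\mathrm{Prog}(\leadsto)$ is terminating.*

The height of the tower in (2) depends on $d$ but not on $D$. Theorem 1 needs this, because $D$ grows during Rackoff's induction while $d$ does not.

The main implication is from (2) to (3); see Appendix B. Linear programming duality gives weights on tokens over a large finite set of numbers, under which every short tour has positive cost. A Ramsey argument makes comparisons of costs depend only on the order of the numbers. We rank each edge by the cheapest short tours through it, and let $h\leadsto e$ mean that $h$ is more expensive than $e$. If this relation were not admissible, some short tour would have translates of almost equal positive cost with a signed average of zero, which is impossible.

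Taking $I=\emptyset$ and using Lemma 1 gives the following.

**Corollary 1.** *A size-change net terminates from every initial configuration if and only if its rule instances carry an admissible relation whose program is terminating. That program has size at most exponential in the size of the net.*

## 5 Complexity

Tower is the class of problems decidable in time $\mathrm{tow}(f(n))$ for an elementary function $f$. Completeness refers to elementary reductions [23].

**Theorem 3.** *Termination of size-change nets, and of size-change processes, is Tower-complete. Hardness holds already for places, or channels, of arity at most two.*

The upper bound follows from Theorem 1 and [19]. The lower bound is proved in Appendix D. A net cannot test its values, but it can make a false comparison lower a value permanently. In an infinite run, such comparisons are eventually all true. We use them to check that a supply of tokens forms a linked list, and use a list of length $n$ to measure one of length $2^n$.

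It follows that no exact reduction to sequential size-change programs runs in elementary time.

*Remark 1.* The restriction on channels cannot simply be removed. With creation and passing of channels, a process can simulate a reset Petri net. A control message holds one private channel for each place, messages on those channels represent tokens, and a reset replaces a channel by a fresh one. A countdown from a free variable creates an arbitrary initial marking. The process terminates exactly when the reset net terminates from every marking, which is undecidable [21].

## 6 Related Work

The starting point of this paper is the reduction of Shoshi et al. [24]. It applies to the π-calculus with general integer operations, and is sound but incomplete. Deng and Sangiorgi [5] give sufficient conditions for termination that use decreasing values and sequences of inputs. Other proof methods address multi-threaded programs [4, 17]. Our language is more restricted, but our analysis is exact for it.

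The size-change principle is due to Lee, Jones and Ben-Amram [19], and corresponds to nets with a single token. Nets without data are Petri nets, whose termination is decidable in exponential space by Rackoff's method [22]. That bound extends to finite-data asynchronous programs [7], and to ω-Petri nets [8], where a step may produce any finite number of tokens. Size-change nets simulate such a step by a countdown. To our knowledge, decidability for the combination of Petri nets and size-change constraints was not known. Nets with ordered data [18] allow exact comparisons, but their decidability results concern tokens that carry a single datum.

Linear systems with data are studied in [12] for a single ordered datum, and in [9] for tuples of unordered data. Continuous reachability with ordered data is studied in [3], and mutual reachability with unordered data in [14]. For a graph with one node, the existence of a balanced tour is a linear feasibility problem of this general kind, and we claim no priority for deciding it. Theorem 1 needs two further things: the solution must form one connected walk, and the height of its bound must be independent of the size of the control state.

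Several of our tools have precedents. Ramsey theory is used to make solutions order-invariant in [15]. Lemma 2 is an explicit form of an injectivity phenomenon in the representation theory of order-preserving maps [10], and its formula resembles the Euler-characteristic measures of [11]. For $d=1$, Lemma 3 is a semi-linear Ramsey theorem of the kind proved by Jin and Tomon [13]. Like their proof and that of Bukh and Matoušek [2], ours passes to rapidly growing sequences. The lower bound uses weak computation by Petri nets [20] and Stockmeyer's yardstick technique [25].

## 7 Conclusion

For processes over finitely many channels, size-change termination reduces exactly to its sequential counterpart and is Tower-complete. Theorem 2 suggests how to use this without constructing the enormous program of Theorem 1: replace the chain of calls by a relation justified by counting, and give the resulting program to a sequential prover. We have not implemented this method. Finding admissible relations efficiently remains open, as does the exact complexity of termination from all initial configurations.

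## A Two Combinatorial Lemmas

### A.1 Signed Averaging

The *gaps* of a finite set $Q\subset\mathbb Q$ are the maximal open intervals disjoint from it.

**Lemma 2.** *Let $Q$ be finite, and let $X$ be a set of at most $m$ further numbers, where $m\ge1$. There are finitely many $\varphi_j\in G_Q$ and integers $z_j$ with*

$$\sum_j z_j=1,\qquad \sum_j|z_j|\le(2m)^m,$$

*such that $\sum_j z_j\,\varphi_jv=0$ for every vector $v$ with numbers in $Q\cup X$ whose coefficients sum to zero on each $G_Q$-orbit of tokens.*

*Proof.* For each open interval $J$, we define a formal integer combination $\mu_n(J)$ of increasing $n$-tuples from $J$. Fix a point $q\in J$, which splits $J$ into open intervals $J^-$ and $J^+$. Let $\mu_0(J)$ be the empty tuple. Extending concatenation bilinearly, put

$$A_{a,b}=\mu_a(J^-)\,q\,\mu_b(J^+),\qquad B_{a,b}=\mu_a(J^-)\,\mu_b(J^+),$$

$$\mu_n(J)=\sum_{a=0}^{n-1}A_{a,n-1-a}-\sum_{a=1}^{n-1}B_{a,n-a}\qquad(n\ge1).$$

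We claim that deleting the $i$-th entry of every tuple turns $\mu_n(J)$ into $\mu_{n-1}(J)$. This is clear for $n=1$. For $n\ge2$, the induction hypothesis turns the two sums into

$$\sum_{a=0}^{n-2}A_{a,n-2-a}+B_{i-1,n-i}\qquad\text{and}\qquad\sum_{a=1}^{n-2}B_{a,n-1-a}+B_{i-1,n-i},$$

whose difference is $\mu_{n-1}(J)$.

Deleting all entries shows that the coefficients of $\mu_n(J)$ sum to $1$. Its norm is at most $(2n)^{n-1}$ for $n\ge1$: when $n\ge2$, it has $2n-1$ summands, each of norm at most $(2n)^{n-2}$ by induction.

Now substitute $\mu_{|X\cap J|}(J)$ for the elements of $X\cap J$, independently in each gap $J$ of $Q$. Each resulting placement of $X$ extends to some $\varphi_j\in G_Q$; let $z_j$ be its coefficient. Suppose that a token $t$ over $Q\cup X$ has $n_J$ distinct numbers in the gap $J$. By the claim, $\sum_jz_j\varphi_jt$ is obtained by substituting $\mu_{n_J}(J)$ for those numbers. It therefore depends only on the orbit of $t$, and the lemma follows by linearity. ∎

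### A.2 A Ramsey Theorem for Sums

A real function $F$ on increasing $m$-tuples from $[n]$ is a *$d$-sum* if

$$F(a)=\sum_{I\subseteq[m],\ |I|\le d}x_I(a_I)$$

for some real functions $x_I$. Here $a_I$ is the subtuple of $a$ at the positions in $I$.

**Lemma 3.** *There is a polynomial $p_1$ such that the following holds for $d\ge1$, $M>2d$ and $n=\exp_{p_1(d)}(M)$. Given at most $M$ $d$-sums on $[n]$, each with at most $M$ arguments, there is a set $Y\subseteq[n]$ of size $M$ on whose increasing tuples each of them has constant sign.*

*Proof.* We use the finite Ramsey theorem [6] in the following form. If the subsets of size at most $r$ are colored with $k$ colors, then $\exp_{\mathrm{poly}(r)}(k+N)$ points contain $N$ points on which the color of a subset depends only on its size.

Let $R=4^M$ and $R'=2^dR$. Call a function on increasing tuples *steep* if it has constant sign and, unless it is zero, changing any one coordinate multiplies or divides its absolute value by at least $R$. Functions with no arguments are steep, and steepness survives passing to a subset.

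For $j=d,\dots,1$, we pass to a subset on which each summand of arity $j$ equals a steep function plus functions of arity $j-1$. The latter are absorbed into the summands of arity $j-1$. We describe this for one function $x$; all summands of arity $j$ are treated simultaneously.

*Box differences.* For $u_1<v_1<\dots<u_j<v_j$, let $\Box x$ be the alternating sum of $x$ over the $2^j$ corners of the box $\prod_i[u_i,v_i]$. It is additive when one side of the box is subdivided. By Ramsey's theorem, we may assume that its sign is constant. For each $i$, we may also assume that one of three cases holds for all pairs of boxes that have adjacent $i$-th sides and agree otherwise. From the left box to the right box, $|\Box x|$ grows by a factor of at least $R'$, or shrinks by such a factor, or does neither.

If the sign is nonzero, the third case is impossible on a set of size at least $R'^2+2j$. To see this, fix the other sides and take points $w_0<\dots<w_l$ between them, with $l=R'^2+1$. Let $\beta(t,t')$ be $|\Box x|$ when the $i$-th side is $[w_t,w_{t'}]$. The third case gives

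$$\beta(t,t+1)>\beta(0,t)/R'\ge\beta(0,1)/R'\qquad(1\le t<l).$$

Summing gives $\beta(1,l)>R'\beta(0,1)$, which contradicts that case.

*The steep part.* Rename the remaining set as $[N]$. Let $\Delta_i$ be the forward difference in coordinate $i$, and let $\Delta=\Delta_1\cdots\Delta_j$. Then $\Delta x(u)$ is defined at the *valid* tuples $u$, those with $u_1\ge1$, $u_i+2\le u_{i+1}$ and $u_j<N$. Let $U$ be the set of coordinates in which $|\Box x|$ grows, or any set if $\Box x=0$. Define

$$y(a)=(-1)^{j-|U|}\sum\{\Delta x(u): u\text{ valid},\ u_i<a_i\text{ for }i\in U,\ u_i\ge a_i\text{ for }i\notin U\}.$$

Then $\Delta y=\Delta x$ at every valid tuple.

Suppose that the entries of $a$ are multiples of $3$ below $N$. Put $a^*_i=a_i-1$ for $i\in U$, and $a^*_i=a_i$ otherwise. The tuple $a^*$ is valid and occurs in the sum. Every $u$ in the sum reaches $a^*$ through valid tuples in $\|u-a^*\|$ unit steps: first raise the coordinates in $U$ from right to left, then lower the others from left to right. Each step multiplies $|\Delta x|$ by at least $R'$. Summing geometric series gives

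$$|\Delta x(a^*)|\le|y(a)|\le2^j|\Delta x(a^*)|.$$

Changing one coordinate of $a$ changes $|\Delta x(a^*)|$ by a factor of at least $R'$. Hence $y$ is steep on these multiples of $3$.

*The remainder.* Let $z=x-y$ on $[N]$. Suppose that $\Delta_i\cdots\Delta_jz=0$ wherever it is defined, as is the case for $i=1$. With the other coordinates fixed, $\Delta_{i+1}\cdots\Delta_jz$ is defined on an interval of values of $a_i$ and is constant there. It is thus a function of the other coordinates. Extend that function by zero and take prefix sums in coordinates $i+1,\dots,j$. This gives a function $z_i$, independent of $a_i$, with $\Delta_{i+1}\cdots\Delta_j(z-z_i)=0$. Repeating the argument with $z-z_i$, we obtain $x=y+z_1+\dots+z_j$, as required.

*Constant signs.* Each $d$-sum now has the form $\sum_Iy_I(a_I)$ with all $y_I$ steep. Apply Ramsey's theorem once more, so that the truth of each inequality

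$$|y_I(a_I)|\ge2^M|y_{I'}(a_{I'})|$$

is independent of the tuple $a_{I\cup I'}$. For nonzero summands with $I\ne I'$, this inequality or its counterpart with $I$ and $I'$ exchanged must hold. Otherwise their ratio would always lie strictly between $2^{-M}$ and $2^M$, although moving a coordinate in the symmetric difference of $I$ and $I'$ changes it by a factor of at least $4^M$. There are at most $2^M$ summands. So either all vanish, or one fixed summand outweighs all the others together and determines the sign.

We applied Ramsey's theorem $d+1$ times, to subsets of size at most $2d+1$. The numbers of colors and the auxiliary size requirements are $\exp_{O(1)}(M)$. This gives the stated bound. ∎

## B Proof of Theorem 2

Clearly (1) implies (2). Assume (3), and suppose that $\pi$ is a balanced tour. For each edge $e$ of $\pi$, the image of $\pi$ in $\mathcal G/e$ is a balanced tour through $e$. By admissibility and invariance, $\pi$ contains an edge $h\leadsto e$. Since $\pi$ is finite, $\leadsto$ has a cycle, a contradiction. Thus (3) implies (1). It remains to derive (3) from (2).

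### B.1 Short Tours

**Lemma 4.** *There is $T\le\exp_{O(1)}(D)$ with the following property. If $\mathcal G/e$ has a balanced tour through $e$, then $\mathcal G$ has a tour $\pi$ through $e$ of length at most $T$ that uses the same $G_e$-orbits of edges, and $c(\pi)$ sums to zero on each $G_e$-orbit of tokens.*

*Proof.* The quotient has $2^{O(D\log D)}$ nodes, edges and coordinates. The edge multiplicities of the given tour satisfy a linear system: flow is conserved, the cost is zero, and each edge used has multiplicity at least one. Take a vertex solution, and clear denominators using Cramer's rule. This gives an integer solution of size $\exp_{O(1)}(D)$ on the same connected set of edges. By Euler's theorem, it is a tour of the quotient.

Lift this tour edge by edge, starting at the root. This is possible because an orbit of edges has a member leaving each node of its source orbit. The root and $e$ are singleton orbits, so the lift is a tour through $e$. ∎

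Call a tour *short* if its length is at most $T$. Put

$$m=TD,\qquad K=(2m)^m+1,\qquad H=3Km.$$

A short tour contains at most $m$ numbers, and its cost has norm at most $m$. Call an integer vector on tokens *small* if its norm is at most $H$. Choose $M\le\exp_{O(1)}(D)$ larger than $dH$, than $(KT+1)m$, and than the number of $G$-orbits of small vectors. Let $n=\exp_{p_1(d)}(M)$.

### B.2 Invariant Signs

**Lemma 5.** *For a suitable polynomial $p_0$, condition (2) implies that there is a $G$-invariant map $\mathrm{sgn}$ from small vectors to $\{-1,0,1\}$ such that:*

- *(a) for each set $X$ of at most $M$ numbers, there is a linear functional $w_X$ such that $w_X(v)$ has sign $\mathrm{sgn}(v)$ for every small $v$ with numbers in $Q_0\cup X$;*
- *(b) $\mathrm{sgn}(c(\pi))=1$ for every tour $\pi$ of length at most $2T$.*

*Proof.* For each gap $J$ of $Q_0$, fix an increasing map $\iota_J:[n]\to J$. Let $A$ consist of $Q_0$ and the images of these maps. There are finitely many tours of length at most $2T$ with numbers in $A$, and their costs lie in a space of dimension at most $D|A|^d$.

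Suppose that zero is a convex combination of these costs. Carathéodory's theorem and Cramer's rule then give a nontrivial zero combination with nonnegative integer coefficients whose sum is $\exp_{O(1)}(n)$. Concatenating the corresponding tours gives a balanced tour of length $\exp_{O(1)}(n)$. We choose $p_0=p_1+O(1)$ so that this contradicts (2). By hyperplane separation, some linear functional $w$ is therefore positive on all these costs.

Let $X=\{q_1<\dots<q_k\}$ be disjoint from $Q_0$, and let $a$ be an increasing $k$-tuple from $[n]$. Define $\theta_a$ to fix $Q_0$ and send $q_i$ to $\iota_J(a_i)$, where $J$ is the gap containing $q_i$. This map extends to an element of $G$.

For a small vector $v$, let $X$ be the set of its numbers outside $Q_0$, and put $F_v(a)=w(\theta_av)$. Each token contains at most $d$ numbers, so $F_v$ is a $d$-sum with at most $dH$ arguments. It depends only on the $G$-orbit of $v$. Lemma 3 gives a set $Y$ of size $M$ on which every $F_v$ has constant sign. Let $\mathrm{sgn}(v)$ be that sign.

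For (a), we may assume that $X$ is disjoint from $Q_0$. Take an increasing $|X|$-tuple $a$ from $Y$, and put $w_X=w\circ\theta_a$. The restriction of $\theta_a$ to the numbers of $v$ is the map defined by the corresponding subtuple of $a$, so $w_X(v)$ has the required sign. For (b), apply this to the numbers of $\pi$ and note that $\theta_a\pi$ is a tour over $A$. ∎

### B.3 The Admissible Relation

For short tours, write $\pi\le\pi'$ when $\mathrm{sgn}(c(\pi')-c(\pi))\ge0$. By Lemma 5(a), this is a total preorder. For an edge $e$, put

$$U(e)=\{\pi\text{ short}:\ \pi'\le\pi\text{ for some short tour }\pi'\text{ through }e\}.$$

These sets are upward closed in a total preorder, so any two are comparable by inclusion. Define

$$h\leadsto e\iff U(h)\subsetneq U(e).$$

This relation is invariant and has no cycle. We show that it is admissible.

Suppose not. By Lemma 4, there are an edge $e$ and a short tour $\pi$ through $e$ such that:

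- $U(e)\subseteq U(h)$ for every edge $h$ of $\pi$;
- $c(\pi)$ sums to zero on each $G_e$-orbit of tokens.

Every member of $\Pi=\{\varphi\pi:\varphi\in G_e\}$ is a short tour through $e$ with the same two properties. In each of the next three steps, $X$ denotes the set of numbers in the tours involved. Our choice of constants ensures that $|X|\le M$ and that all vectors whose signs are used are small.

**Step 1: $\mathrm{sgn}(T\,c(\pi'')-c(\pi'))\ge0$ for all $\pi',\pi''\in\Pi$.**

Write $\pi'=h_1\cdots h_l$. Since $\pi''\in U(e)\subseteq U(h_i)$, there is a short tour $\alpha_ih_i\beta_i\le\pi''$ for each $i$. With $\beta_0$ and $\alpha_{l+1}$ empty, we have

$$\sum_{i=1}^lc(\alpha_ih_i\beta_i)=c(\pi')+\sum_{i=0}^lc(\alpha_{i+1}\beta_i).$$

Each $\alpha_{i+1}\beta_i$ is empty or is a tour of length at most $2T$, so its cost is nonnegative under $w_X$. Hence $w_X(c(\pi'))\le T\,w_X(c(\pi''))$.

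**Step 2: $\mathrm{sgn}((K+1)\,c(\pi'')-K\,c(\pi'))\ge0$ for all $\pi',\pi''\in\Pi$.**

Suppose that this fails for some pair. Choose $\varphi\in G_e$ with $\varphi\pi''=\pi'$, and put $\pi_i=\varphi^i\pi''$ for $0\le i\le KT$. By invariance of $\mathrm{sgn}$,

$$w_X(c(\pi_{i+1}))>(1+1/K)\,w_X(c(\pi_i))>0\qquad(0\le i<KT).$$

Since $(1+1/K)^{KT}>T$, the tours $\pi_0$ and $\pi_{KT}$ contradict Step 1.

**Step 3: signed averaging.**

Apply Lemma 2 to $c(\pi)$, with $Q$ consisting of $Q_0$ and the numbers in $e$. We obtain tours $\pi_j\in\Pi$ and nonzero integers $z_j$ such that

$$\sum_jz_j=1,\qquad\sum_j|z_j|\le K-1,\qquad\sum_jz_j\,c(\pi_j)=0.$$

Let $\gamma_j=w_X(c(\pi_j))$ and $\gamma=\min_j\gamma_j>0$. Step 2 gives $0\le\gamma_j-\gamma\le\gamma/K$. Therefore

$$0=\sum_jz_j\gamma_j=\gamma+\sum_jz_j(\gamma_j-\gamma)\ge\gamma-\frac{K-1}{K}\,\gamma>0.$$

This contradiction proves admissibility, and completes the proof of Theorem 2. ∎

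## C Proof of Theorem 1

Let $I$ be a set of places and $\sigma\in\mathbb N^I$. An *$I$-lasso from $\sigma$* has two parts.

- Its *stem* is a path from $\sigma$ to some $\sigma_1$ in the underlying Petri net restricted to $I$.
- Its *loop* is a nonempty sequence of rule instances that, in total, consumes the same multiset of tokens as it produces. When tokens outside $I$ are ignored, the loop must be firable from some configuration of shape $\sigma_1$.

Let $L(b)$ be the length bound of Theorem 2 for the graphs $\mathcal G(I,b,C_0)$. Their width is $(b+s)^{O(s)}$ and $d\le s$, so $L(b)\le\exp_{\mathrm{poly}(s)}(b+s)$. Define

$$\ell_0=L(1),\qquad\ell_{i+1}=(s\ell_i)^s+\max\{L(s\ell_i),\ \ell_i\}.$$

**Lemma 6.** *If there is an $I$-lasso from $\sigma$, then there is one of total length at most $\ell_{|I|}$.*

*Proof.* We use induction on $|I|$. For $I=\emptyset$, drop the stem and apply Theorem 2 to the loop. Now let $|I|=i+1$ and $b=s\ell_i$, and consider the shapes on $I$ along the stem and the loop.

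Suppose first that all of them have fewer than $b$ tokens on each place. Removing repetitions shortens the stem to at most $b^s$ steps. The loop is a balanced tour of some $\mathcal G(I,b,C_0)$. By Theorem 2, we may replace it by one of length at most $L(b)$.

Otherwise, let $\sigma'$ be the first shape with at least $b$ tokens on some place $q\in I$. Removing repetitions gives a path of length at most $b^s$ from $\sigma$ to $\sigma'$. There is an $I$-lasso from $\sigma'$: take the rest of the stem with the loop, or a rotation of the loop. Forgetting $q$ and using the induction hypothesis, we get an $(I\setminus\{q\})$-lasso of length at most $\ell_i$ from the restriction of $\sigma'$.

This lasso consumes at most $s\ell_i=b$ tokens in all. Its stem is therefore firable on $q$ as well, and leaves at least as many tokens there as the loop consumes. Give those tokens the values that the loop consumes. The result is an $I$-lasso from $\sigma'$, to which we prepend the path from $\sigma$. ∎

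Suppose that $\mathcal N$ is non-terminating, and let $I$ contain all its places. By Lemmas 1 and 6, there is an $I$-lasso from $\sigma_0$ of length at most $\ell_s$. Map its finitely many numbers increasingly into $\mathbb N$. The second half of the proof of Lemma 1 turns it into an infinite run with at most $s+s\ell_s$ tokens at any time.

The recurrence for $\ell_s$ has $s$ steps, each adding polynomially many exponentials. Thus $s+s\ell_s\le\mathrm{tow}(p(s))$ for a polynomial $p$, and the run is a run of $\mathrm{Seq}(\mathcal N,\mathrm{tow}(p(s)))$. The other direction follows from monotonicity, as noted in Section 3. ∎

## D Proof of the Lower Bound

Put $N_i=\mathrm{tow}(i)$. The following problem is Tower-complete [23]: given a deterministic Turing machine $\mathcal M$ and $k$ in unary, does $\mathcal M$ accept the empty input within $N_k$ tape cells? We construct a net of polynomial size that is non-terminating exactly when it does. We omit discard rules, which do not affect termination.

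**Tokens.** There is always exactly one *control token*. Its place is a program location, and its one value is *fuel*. Every rule updates the control token and strictly decreases the fuel, except for a *restart* rule, which chooses new fuel freely.

A *cell* is a token with two fields $(x,y)$. Its place records a level $i\le k$ and a label. The label consists of a tape symbol and optional marks "first", "last" and "head". There are also nullary places $a_i,b_i,b_i'$. Initially only the control token is present.

**Setup.** The net first creates one cell of level $0$ and one token on $a_0$. Then, for $i=0,\dots,k-1$, it does the following.

1. Put one token on $b_i$.
2. Perform any number of passes. In a pass, remove one token from $a_i$; then replace $b_i$ by $2b_i'$ any number of times; then replace $b_i'$ by $b_i$ any number of times.
3. Any number of times, replace a token on $b_i$ by a token on $a_{i+1}$ and a cell of level $i+1$.

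New cells have arbitrary fields and no marks. Each pass at most doubles the total number of tokens on $b_i$ and $b_i'$. By induction, the setup creates at most $N_i$ cells of level $i$, and it can create exactly $N_i$ at every level.

**Tests.** After the setup, cells are neither created nor destroyed. A rule that consumes a cell $(x,y)$ returns a cell $(x',y')$ of the same level, possibly relabeled, with $x'\le x$ and $y'\le y$.

To *test* $u\le v$ or $u<v$ for fields $u,v$ of consumed cells, a rule adds the constraint $u'\le v$ or $u'<v$. Equality is tested by two inequalities. If the tests of a step are true, the step can leave all fields unchanged. Conversely, if it leaves them unchanged, its tests are true. We say that $(x_1,y_1)$ *precedes* $(x_2,y_2)$ if $y_1=x_2$ and $x_1<x_2$.

**Rounds.** A round builds tapes $0,\dots,k$ in order. To build tape $i$, it picks any cell of level $i$ and relabels it as blank, first and head. It then performs the following extension $N_i-1$ times: pick another cell of level $i$, test that the head cell precedes it, relabel it as blank, and move the head mark to it. Finally it marks the head cell as last.

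For $i=0$ there are no extensions. For $i>0$, they are counted by incrementing a binary counter on tape $i-1$ from all zeros to all ones. On a finished tape, the head moves by picking another cell of that level and testing "precedes" in the appropriate direction.

The round then runs $\mathcal M$ on tape $k$. If $\mathcal M$ accepts, the net removes all head marks and begins a new round with the restart rule. If $\mathcal M$ rejects or leaves the tape, the net blocks. All of this needs polynomially many locations and rules.

**Correctness.** Suppose that $\mathcal M$ accepts within $N_k$ cells. Let the setup create the cells $(j,j+1)$, for $0\le j<N_i$, at each level $i$. With enough fuel, the net repeats an accepting round forever.

Conversely, take an infinite run. Because of the fuel, it contains infinitely many restarts. After the setup, the sum of all fields of all cells never increases, so it is eventually constant. Hence all tests are true throughout some complete round.

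We show by induction on $i$ that, in this round, tape $i$ is a correct tape of length $N_i$. The number of extensions is $N_i-1$, directly for $i=0$ and by the induction hypothesis otherwise. The $N_i$ cells visited have strictly increasing first fields, so they are distinct. At most $N_i$ cells of level $i$ exist, so these are all of them, and every label has been overwritten. Among these cells, one precedes another exactly when the two are consecutive. Thus all head moves are correct.

The simulation on tape $k$ is therefore faithful, and $\mathcal M$ accepts within $N_k$ cells. Proposition 1 transfers the bound to processes. ∎
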